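\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uW}{\underline{W}}

\title{Robustness of Persuasion to Preferences\\ and to Tie-Breaking: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl, Hu and Smorodinsky proved that four properties of a Bayesian persuasion model with finitely many states and actions are equivalent: continuity of the sender's value in the receiver's utility, max-min robustness, regret-minimizing robustness, and robustness to tie-breaking. We give a short proof that makes no use of the geometry of best-reply regions. Its key step is the one-line inequality behind Molodtsov's perturbation method for Stackelberg problems. The same proof covers compact metric state and action spaces with continuous utilities. For finite models with a full-support prior, we also rederive the characterization by non-critical beliefs and the genericity of robustness.
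\end{abstract}

\section{Introduction}

In Bayesian persuasion \citep{KG}, a sender (she) commits to a way of disclosing information, and a receiver (he) acts on what he learns. The usual computation of the sender's value grants her two things. She knows the receiver's utility exactly, and he resolves every indifference in her favor.

\citet*{GHS}, henceforth GHS, ask when these assumptions are harmless. They call a model \emph{continuous} if small changes in the receiver's utility have a small effect on the sender's value. They call it \emph{robust} if a sender who knows this utility only approximately still earns about that value. Robustness comes in two versions, according to whether she maximizes her worst payoff or minimizes her worst regret. Their main theorem says that, with finitely many states and actions, each of these three properties holds exactly when adverse tie-breaking does not lower the sender's value.

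We give a short proof of this theorem. An example shows the idea.

\begin{example}
A defendant is guilty with prior probability $1/4$. At posterior $\mu$, the judge gets $1-\mu$ from acquittal, $\mu$ from conviction, and $1/2$ from a settlement.\footnote{This is a version of the courtroom example of \citet{KG}, with a compromise action of the kind discussed in Section~4.1 of GHS.} The prosecutor gets $1$ from one target action and $0$ from the others. Whether her target is conviction or settlement, it is optimal to split the prior into the posteriors $0$ and $1/2$. She earns $1/2$, and in both cases she relies on a tie.

Now make the judge slightly spiteful: subtract from his utility $t$ times the prosecutor's utility, where $t>0$ is small. He still breaks ties in her favor.

If her target is conviction, the posterior she needs rises to $1/2+t$. Her value becomes $1/(2+4t)$, which tends to $1/2$ as $t\to0$. She can also approach $1/2$ against the original judge under adverse tie-breaking, by using a posterior just above $1/2$.

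If her target is settlement, the spiteful judge never chooses it, and her value falls to $0$. This is again her value against the original judge under adverse tie-breaking.
\end{example}

The pattern is general. At every belief, \emph{every} best reply of the spiteful receiver is weakly worse for the sender than \emph{every} best reply of the original receiver. So whatever adverse tie-breaking costs the sender, an arbitrarily small change of preferences can cost her as well. Conversely, at any fixed belief in a finite model, a small enough change of preferences can do nothing but break ties. These two observations and a compactness argument prove the theorem.

Section~\ref{sec:model} gives the definitions and shows that the policies they refer to exist. Section~\ref{sec:main} proves the four-way equivalence (Theorem~\ref{thm:main}) from two lemmas, one for each observation. Nothing after that section is needed for the theorem. Section~\ref{sec:more} recovers the structural characterization of GHS (Proposition~\ref{prop:critical}) and their genericity result (Corollary~\ref{cor:generic}). It also extends the equivalence to compact metric spaces with continuous utilities (Theorem~\ref{thm:compact}).

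\subsection{Related literature}

Theorem~\ref{thm:main} combines Theorems~1 and~2 of GHS, whose proof is the only earlier one we know. They show that each property holds if and only if some optimal policy is supported on non-critical beliefs. For sufficiency, they invoke a stability theorem for linear inequalities, move posteriors by measurable maps, and then restore Bayes plausibility (their Lemmas~5 and 17--20). For necessity, they construct a virtual receiver from the full-dimensional best-reply regions, obtain a payoff gap by reducing to finitely many basic policies, and approximate the virtual receiver by actual ones (their Lemmas~7--9 and 11--16). Our proof of Theorem~\ref{thm:main} needs none of these steps. It shares with theirs the routine existence argument (their Proposition~1) and the final regret estimate (their Lemma~4), both of which are proved below.

The spiteful perturbation is not ours. Perturbing a follower's objective by a small multiple of the leader's, so as to approximate a pessimistic Stackelberg problem by optimistic ones, is the method of \citet{Molodtsov}, developed by \citet{LM}. Lemma~\ref{lem:spite} and Remark~\ref{rem:limit} are that method in the language of persuasion. The adverse sequence in Lemma~8 of GHS also contains such a term. There it ranks duplicate actions, while separate action-dependent constants remove the lower-dimensional regions. Approximate best replies, which we use in Lemma~\ref{lem:bounds}, are likewise a standard tool for Stackelberg problems \citep*{CLM,Gan}. Our contribution is to show that these two tools yield the whole equivalence directly.

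\citet*{LRS} study when tie-breaking is irrelevant in persuasion, and show that this is generic in finite models. For leadership games, \citet{vSZ} express the leader's lowest equilibrium payoff through full-dimensional best-reply regions and duplicate actions. Lemma~\ref{lem:sigma} below, which is essentially Lemma~10 of GHS, is the analogous formula for persuasion. Our proof of it borrows from \citet{LRS} the idea of using the concavity of the sender-worst value at an interior prior.

\section{Model and Preliminaries}\label{sec:model}

We use the model of GHS. The set of states $\Omega$ and the set of actions $A$ are finite, the prior $\mu_0\in\Delta(\Omega)$ has full support, and the sender's utility is $v:A\times\Omega\to[0,1]$. A receiver \emph{type} is any $\theta\in\mathbb{R}^{A\times\Omega}$, with utility $u_\theta(a,\omega):=\theta(a,\omega)$. The resulting Bayesian persuasion (BP) model is $G(\theta)$, and $\Ball_\delta(\theta)$ is the closed sup-norm ball of radius $\delta$ about $\theta$. We write $u_\theta(a,\mu)$ and $v(a,\mu)$ for expected utilities at a belief $\mu$.

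A \emph{signal policy} is a Borel probability measure on $\Delta(\Omega)$ with mean $\mu_0$. The set $\Pi$ of signal policies carries the weak topology.

It is convenient to treat exact and approximate best replies together. For $\delta\ge0$, let
\[
A_\delta(\theta,\mu):=\{a\in A:\ u_\theta(a,\mu)\ge u_\theta(b,\mu)-2\delta\ \text{ for all } b\in A\}.
\]
The sender's best and worst payoffs from these actions, and their expectations under a policy $\pi$, are
\begin{align*}
V_\delta(\theta,\mu)&:=\max_{a\in A_\delta(\theta,\mu)}v(a,\mu), &
W_\delta(\theta,\pi)&:=\int V_\delta(\theta,\mu)\,\pi(d\mu),\\
\uV_\delta(\theta,\mu)&:=\min_{a\in A_\delta(\theta,\mu)}v(a,\mu), &
\uW_\delta(\theta,\pi)&:=\int \uV_\delta(\theta,\mu)\,\pi(d\mu).
\end{align*}
For $\delta=0$ we write $A^*$, $V$, $W$, $\uV$ and $\uW$. The sender's values under favorable and adverse tie-breaking are, respectively,
\[
P(\theta):=\sup_{\pi\in\Pi}W(\theta,\pi)
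\qquad\text{and}\qquad
Q(\theta):=\sup_{\pi\in\Pi}\uW(\theta,\pi).
\]
Clearly $Q\le P$.

\subsection{Robustness}

Let $\Theta$ be a nonempty set of types. A policy is \emph{max-min} for $\Theta$ if it maximizes $\inf_{\theta\in\Theta}W(\theta,\pi)$. It is \emph{regret-minimizing} for $\Theta$ if it minimizes $\sup_{\theta\in\Theta}[P(\theta)-W(\theta,\pi)]$. It is \emph{optimal} at $\theta$ if $W(\theta,\pi)=P(\theta)$.

To see that such policies exist, we use two textbook facts about a compact metric space $X$ \citep[Theorems~15.11 and~15.5]{AB}. First, $\Delta(X)$ is compact and metrizable in the weak topology. Second, $\pi\mapsto\int f\,d\pi$ is upper semicontinuous on $\Delta(X)$ whenever $f$ is bounded and upper semicontinuous.

\begin{lemma}\label{lem:exist}
The set $\Pi$ is compact, and each $W_\delta(\theta,\cdot)$ is upper semicontinuous. Optimal, max-min and regret-minimizing policies exist.
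\end{lemma}

\begin{proof}
The mean of $\pi$ is continuous in $\pi$, so $\Pi$ is a closed subset of the compact space $\Delta(\Delta(\Omega))$. For each real $c$, the set
\[
\{\mu:V_\delta(\theta,\mu)\ge c\}=\bigcup_{a\in A}\{\mu:\ a\in A_\delta(\theta,\mu),\ v(a,\mu)\ge c\}
\]
is closed. Hence $V_\delta(\theta,\cdot)$ is upper semicontinuous, and so is $W_\delta(\theta,\cdot)$. (In the same way $\uV_\delta(\theta,\cdot)$ is lower semicontinuous, so all the integrals above are defined.) The three kinds of policies are the maximizers of $W(\theta,\cdot)$, of $\inf_{\theta\in\Theta}W(\theta,\cdot)$, and of $\inf_{\theta\in\Theta}[W(\theta,\cdot)-P(\theta)]$. Infima preserve upper semicontinuity, so all three maxima are attained.
\end{proof}

The following notions are Definitions~1, 2, 3 and~6 of GHS.

\begin{definition}\label{def:notions}
The BP model $G(\theta_0)$ is
\begin{itemize}
\item \textbf{continuous} if $P$ is continuous at $\theta_0$;
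\item \textbf{MM-robust} if to each $\epsilon>0$ there corresponds $\delta>0$ such that
\begin{equation}\label{eq:robust}
\sup_{\theta\in\Theta}|W(\theta,\pi^*)-P(\theta_0)|<\epsilon
\end{equation}
whenever $\theta_0\in\Theta\subseteq\Ball_\delta(\theta_0)$ and $\pi^*$ is max-min for $\Theta$;
\item \textbf{RM-robust} if the same holds with ``regret-minimizing'' in place of ``max-min'';
\item \textbf{robust to tie-breaking} if $Q(\theta_0)=P(\theta_0)$.
\end{itemize}
\end{definition}

\section{The Four Notions Are Equivalent}\label{sec:main}

\begin{theorem}[GHS]\label{thm:main}
For every BP model $G(\theta_0)$ with finitely many states and actions, continuity, MM-robustness, RM-robustness and robustness to tie-breaking are equivalent.
\end{theorem}

We show that the first three properties all hold when $Q(\theta_0)=P(\theta_0)$, and that they all fail when $Q(\theta_0)<P(\theta_0)$.

\subsection{Robustness to Tie-Breaking Is Sufficient}

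Near any type, a single policy secures almost the adverse value, and no policy earns much more than the favorable value.

\begin{lemma}\label{lem:bounds}
For every type $\theta_0$ and every $\eta>0$, there are $\delta>0$ and $\hat\pi\in\Pi$ such that
\[
Q(\theta_0)-\eta\ \le\ W(\theta,\hat\pi)\ \le\ P(\theta)\ \le\ P(\theta_0)+\eta
\qquad\text{for all }\theta\in\Ball_\delta(\theta_0).
\]
\end{lemma}

\begin{proof}
If $\theta\in\Ball_\delta(\theta_0)$, the expected utilities of the two types differ by at most $\delta$. Hence $A^*(\theta,\mu)\subseteq A_\delta(\theta_0,\mu)$ at every belief, and for every policy $\pi$,
\begin{equation}\label{eq:sandwich}
\uW_\delta(\theta_0,\pi)\le W(\theta,\pi)\le W_\delta(\theta_0,\pi).
\end{equation}
For fixed $\mu$, the finite sets $A_\delta(\theta_0,\mu)$ shrink as $\delta\downarrow0$ and eventually equal $A^*(\theta_0,\mu)$. By bounded convergence, for every $\pi$,
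\begin{equation}\label{eq:limits}
\uW_\delta(\theta_0,\pi)\uparrow\uW(\theta_0,\pi)
\qquad\text{and}\qquad
W_\delta(\theta_0,\pi)\downarrow W(\theta_0,\pi).
\end{equation}

Choose $\hat\pi$ with $\uW(\theta_0,\hat\pi)>Q(\theta_0)-\eta$. By \eqref{eq:sandwich} and \eqref{eq:limits}, the first inequality of the lemma holds for all small $\delta$. The second follows from the definition of $P$.

For the third, consider the sets $\{\pi\in\Pi:W_\delta(\theta_0,\pi)\ge P(\theta_0)+\eta\}$ for $\delta>0$. They are compact by Lemma~\ref{lem:exist}. By \eqref{eq:limits}, they are nested and have empty intersection. So they are empty for all small $\delta$, and \eqref{eq:sandwich} gives $P(\theta)\le P(\theta_0)+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, sufficiency]
Suppose that $Q(\theta_0)=P(\theta_0)=:p$. Given $\epsilon>0$, apply Lemma~\ref{lem:bounds} with $\eta=\epsilon/4$. Throughout $\Ball_\delta(\theta_0)$,
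\[
p-\eta\le W(\theta,\hat\pi)\le P(\theta)\le p+\eta .
\]
This proves continuity. Now let $\theta_0\in\Theta\subseteq\Ball_\delta(\theta_0)$. On $\Theta$, the policy $\hat\pi$ earns at least $p-\eta$ and has regret at most $2\eta$. So against each $\theta\in\Theta$, every max-min policy earns at least $p-\eta$, and every regret-minimizing policy earns at least $P(\theta)-2\eta\ge p-3\eta$. Neither earns more than $P(\theta)\le p+\eta$. Since $3\eta<\epsilon$, \eqref{eq:robust} holds under both criteria.
\end{proof}

\subsection{Robustness to Tie-Breaking Is Necessary}

The spiteful type $\theta-tv$ has utility $u_\theta-tv$. Even when he breaks ties in the sender's favor, he is no better for her than type $\theta$ breaking ties against her.

\begin{lemma}\label{lem:spite}
For every type $\theta$ and every $t>0$, we have $P(\theta-tv)\le Q(\theta)$.
\end{lemma}

\begin{proof}
Let $a\in A^*(\theta-tv,\mu)$ and $b\in A^*(\theta,\mu)$. The optimality of $a$, followed by that of $b$, gives
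\[
t\,[v(a,\mu)-v(b,\mu)]\ \le\ u_\theta(a,\mu)-u_\theta(b,\mu)\ \le\ 0 .
\]
Thus $V(\theta-tv,\mu)\le\uV(\theta,\mu)$ for every $\mu$. Integrate with respect to $\pi$ and take the supremum over $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity]
Suppose that $\epsilon:=P(\theta_0)-Q(\theta_0)>0$, and let $\delta>0$ be arbitrary. The type $\theta':=\theta_0-\delta v$ lies in $\Ball_\delta(\theta_0)$ because $0\le v\le1$. By Lemma~\ref{lem:spite},
\[
W(\theta',\pi)\le P(\theta')\le P(\theta_0)-\epsilon\qquad\text{for every }\pi\in\Pi .
\]
So $P$ is discontinuous at $\theta_0$. Moreover, every policy violates \eqref{eq:robust} for $\Theta=\{\theta_0,\theta'\}$. Max-min and regret-minimizing policies for this set exist by Lemma~\ref{lem:exist}, so both forms of robustness fail.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:limit}
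The two lemmas also give the exact size of the discontinuity, since together they imply
\[
\liminf_{\theta\to\theta_0}P(\theta)=\lim_{t\downarrow0}P(\theta_0-tv)=Q(\theta_0).
\]
\end{remark}

\section{Critical Beliefs, Genericity, and Compact Spaces}\label{sec:more}

The structural condition of GHS played no part above, but it is of interest in itself, and it can be recovered without varying the receiver's type. Fix a type in the finite model and drop it from the notation.

Let $B(a):=\{\mu:a\in A^*(\mu)\}$ be the best-reply region of $a$, a compact convex set. Let $F$ be the set of actions whose regions have the full dimension $|\Omega|-1$. Let $R(a):=\{b\in A:u(b,\cdot)=u(a,\cdot)\}$ be the set of duplicates of $a$, including $a$ itself.

\begin{definition}[GHS, Definition~4]
A belief $\mu$ is \emph{non-critical} if some $a\in A^*(\mu)\cap F$ satisfies $v(b,\mu)=V(\mu)$ for all $b\in R(a)$.
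\end{definition}

The sender's indirect utility under the tie-breaking rule $\Sigma$ of GHS is
\[
V_\Sigma(\mu):=\max_{a\in A^*(\mu)\cap F}m_a(\mu),
\qquad\text{where}\quad m_a(\mu):=\min_{b\in R(a)}v(b,\mu).
\]

\begin{lemma}\label{lem:sigma}
In a finite BP model with a full-support prior, $A^*(\mu)\cap F$ is nonempty for every $\mu$, and $Q=\max_{\pi\in\Pi}\int V_\Sigma\,d\pi$. A finitely supported policy attains this maximum.
\end{lemma}

Appendix~\ref{app:proofs} contains the proof. Together with Theorem~\ref{thm:main}, the next result gives Propositions~5, 6 and~7 of GHS.

\begin{proposition}\label{prop:critical}
In a finite BP model with a full-support prior, the following are equivalent:
\begin{enumerate}
\item[(i)] $Q=P$;
\item[(ii)] $\max_{\pi\in\Pi}\int V_\Sigma\,d\pi=P$;
\item[(iii)] some optimal policy has only non-critical beliefs in its support.
\end{enumerate}
\end{proposition}

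\begin{proof}
Lemma~\ref{lem:sigma} shows that (i) and (ii) are equivalent. Duplicates of best replies are best replies. Hence $V_\Sigma\le V$, with equality exactly at the non-critical beliefs. A policy as in (iii) therefore has $\int V_\Sigma\,d\pi=P$, and no policy has more, which gives (ii).

Conversely, assume (ii) and take a finitely supported maximizer $\pi$. Then $P=\int V_\Sigma\,d\pi\le\int V\,d\pi\le P$. So $\pi$ is optimal, and $V_\Sigma=V$ at each point of its support.
\end{proof}

GHS deduce genericity from a result of \citet{LRS}. It also follows from Lemma~\ref{lem:spite}.

\begin{corollary}\label{cor:generic}
Fix finite $\Omega$ and $A$, the prior, and the sender's utility $v$. For every $\theta$, the four properties hold at $\theta+tv$ for all but countably many $t\in\mathbb{R}$. Consequently, they hold at Lebesgue-almost every type.
\end{corollary}

\begin{proof}
If $v=0$, then $P=Q=0$ everywhere, so assume $v\ne0$. For $s<t$, Lemma~\ref{lem:spite} gives $P(\theta+sv)\le Q(\theta+tv)$. The open intervals $\bigl(Q(\theta+tv),P(\theta+tv)\bigr)$, $t\in\mathbb{R}$, are thus pairwise disjoint, and only countably many are nonempty. This proves the first claim.

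By Theorem~\ref{thm:main}, the types at which the properties fail form the discontinuity set of $P$, which is a Borel set. It meets each line parallel to $v$ in a countable set, so it is null by Fubini's theorem.
\end{proof}

Finally, because the proof of Theorem~\ref{thm:main} never refers to dimension, it applies beyond finite models.

\begin{theorem}\label{thm:compact}
Let $\Omega$ and $A$ be nonempty compact metric spaces, let $\mu_0$ be any prior, and let $v:A\times\Omega\to[0,1]$ be continuous. Let the types be all continuous functions $A\times\Omega\to\mathbb{R}$, with the sup norm. Then the four properties in Definition~\ref{def:notions} are equivalent at every type.
\end{theorem}

The two adjustments that this requires are given in Appendix~\ref{app:proofs}.

\subsection{Two Limitations}

First, the necessity argument needs $\theta_0-tv$ to be an admissible type for arbitrarily small $t>0$. This is so in the model of GHS, where every utility function is allowed. If the receiver is known to belong to a narrower family, robustness to tie-breaking remains sufficient for the other three properties, but we do not claim that it is necessary.

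Second, the null set in Corollary~\ref{cor:generic} is allowed to depend on the prior and on $v$. Proposition~2 of \citet{LRS} is stronger in this respect. It gives one open set of types, of full measure, that works for all priors and all sender utilities.

\appendix
\section{Proofs for Section~\ref{sec:more}}\label{app:proofs}

We use three facts of finite-dimensional convexity \citep[Theorems~6.3, 17.2 and~23.4]{Rock}. A closed convex set is the closure of its relative interior. The convex hull of a compact set is compact. A real-valued concave function on a convex set has, at each relative interior point, an affine majorant that agrees with it at that point.

\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
\emph{Step 1: beliefs at which only duplicates tie.}
If $b\notin R(a)$, the affine function $u(a,\cdot)-u(b,\cdot)$ is not identically zero on $\Delta(\Omega)$, so its zero set is closed and nowhere dense there. Removing these finitely many zero sets leaves an open dense subset $D$ of $\Delta(\Omega)$.

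Let $\mu\in D\cap B(a)$. Every action outside $R(a)$ is strictly worse than $a$ for the receiver at $\mu$, and hence also near $\mu$. Thus $a\in F$ and $\uV(\mu)=m_a(\mu)$. In particular, the closed set $\bigcup_{a\in F}B(a)$ contains $D$, so it is the whole simplex. This proves the first claim. It follows that $V_\Sigma$ is a well-defined Borel function, and $V_\Sigma\ge\uV$ because duplicates of best replies are best replies.

\emph{Step 2: the maximum is attained and is at least $Q$.}
The set
\[
K:=\{(\mu,m_a(\mu)):\ a\in F,\ \mu\in B(a)\}
\]
is compact, contains the graph of $V_\Sigma$, and lies weakly below that graph. Let $z$ be the largest number with $(\mu_0,z)\in\conv K$. Writing this point as a convex combination of points of $K$ gives a finitely supported policy with $\int V_\Sigma\,d\pi\ge z$. For any policy, the point $(\mu_0,\int V_\Sigma\,d\pi)$ is the mean of a $K$-valued random vector, so it lies in the compact convex set $\conv K$. Therefore $z=\max_{\pi}\int V_\Sigma\,d\pi\ge Q$.

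\emph{Step 3: the maximum is at most $Q$.}
Let $h(\mu)$ be the supremum of $\sum_i p_i\uV(\mu_i)$ over all finite convex combinations $\mu=\sum_i p_i\mu_i$. Then $h$ is concave, $\uV\le h\le1$, and $h(\mu_0)\le Q$. Since $\mu_0$ has full support, there is an affine function $\ell\ge h$ with $\ell(\mu_0)=h(\mu_0)$.

Let $a\in F$. By Step~1, $\ell\ge m_a$ on $D\cap B(a)$. This set is dense in $B(a)$, because $B(a)$ is convex and full-dimensional. By continuity, $\ell\ge m_a$ on all of $B(a)$. So $K$ lies weakly below the graph of $\ell$, and so does $\conv K$. Hence $z\le\ell(\mu_0)\le Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Give $\Delta(\Omega)$ the weak topology, under which it is compact and metrizable. A policy has mean $\mu_0$ if $\int(\int f\,d\mu)\,\pi(d\mu)=\int f\,d\mu_0$ for every continuous $f:\Omega\to\mathbb{R}$. These conditions are closed, so $\Pi$ is compact. By uniform continuity on $A\times\Omega$, the functions $u_\theta(a,\mu)$ and $v(a,\mu)$ are jointly continuous in $(a,\mu)$. Hence
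\[
\Gamma:=\{(a,\mu):a\in A_\delta(\theta,\mu)\}
\]
is compact, each $A_\delta(\theta,\mu)$ is nonempty, and the extrema defining $V_\delta$ and $\uV_\delta$ are attained. The proof of Theorem~\ref{thm:main} did not use full support, and it used finiteness in only two further places.

The first is the closedness of the level sets in Lemma~\ref{lem:exist}. The set $\{\mu:V_\delta(\theta,\mu)\ge c\}$ is now the projection of the compact set $\{(a,\mu)\in\Gamma:v(a,\mu)\ge c\}$, so it is closed. The same reasoning applies to $\{\mu:\uV_\delta(\theta,\mu)\le c\}$.

The second is the pointwise convergence behind \eqref{eq:limits}. Fix $\mu$, and let $a_n\in A_{1/n}(\theta_0,\mu)$ attain $V_{1/n}(\theta_0,\mu)$. A subsequence converges to some $a$, and $a\in A^*(\theta_0,\mu)$ by continuity. The monotone limit of $V_\delta(\theta_0,\mu)$ as $\delta\downarrow0$ is thus $v(a,\mu)\le V(\theta_0,\mu)$. Since $V_\delta\ge V$, the limit equals $V(\theta_0,\mu)$. The same argument with minimizers shows that $\uV_\delta(\theta_0,\mu)\uparrow\uV(\theta_0,\mu)$.

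The rest of Sections~\ref{sec:model} and~\ref{sec:main} applies unchanged.
\end{proof}

\end{document}
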